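\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Rigging Linear Migration Dynamics: Regions of Attraction\\ and a $1/e^2$ Barrier on the Complete Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the opinion dynamics of Mai, Panageas and Vazirani \cite{MPV}, population mass moves along the edges of a graph from smaller to larger types, and a uniformly random population converges to an independent set. They asked whether the influence coefficients of the edges affect which independent set is likely. We answer this question for linear influence functions, with symmetric coefficients that are fixed before the population is drawn.

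On the complete graph with $n$ types, suppose that the coefficients differ by a factor of at most $R$. For $1\le R\le n^{1-\gamma}$, with $\gamma>0$ fixed, the best possible probability that a prescribed type absorbs the population is $\exp\bigl(-(2+o(1))/(1-e^{-2R/\ln n})\bigr)$. In particular, it stalls at $1/e^2$ in the whole range $\ln n\ll R\le n^{1-\gamma}$. For $R\gg n\ln n$ it tends to one.

The construction extends to other graphs, including dense random graphs and claw-free graphs of sufficiently large polylogarithmic minimum degree. There, coefficients of quasi-polynomial ratio make any prescribed maximal independent set the outcome with probability at least $1-1/n$. For claw-free graphs of degree at most $\frac12\ln n$ this can fail, whatever the influence functions.
\end{abstract}

\section{Introduction}

When parties, platforms or languages compete for one population, size attracts further size. Which competitors remain depends on how large they were at the start and on how intensely each pair interacts. This paper is about how much of the outcome the intensities can settle before the sizes are known.

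We work in the model of Mai, Panageas and Vazirani \cite{MPV}, which builds on that of Kempe, Kleinberg, Oren and Slivkins \cite{KKOS}. The types are the vertices of a graph, and type $u$ holds a fraction $x_u$ of the population. In each step, mass $x_ux_wF_{uw}(x_u-x_w)$ moves from $w$ to its neighbor $u$, where $F_{uw}$ is odd and increasing. We study the linear case $F_{uw}(z)=a_{uw}z$ on a fixed graph, without births or deaths of types.

For coefficients below $1/2$, Mai et al.\ show that a uniformly random population almost surely converges to a fixed point supported on an independent set. Their theorem does not distinguish between independent sets. In their conclusion they ask which ones are likely, and whether the values $a_{uw}$ have an effect on this.

One might expect the effect to be limited. A coefficient favors neither endpoint of its edge: it only sets the speed at which the smaller endpoint loses. It cannot react to the masses or change over time. A type that is made to face a single opponent first loses half of the time. On the complete graph, a type whose edges are all accelerated equally must start with about twice the average mass, which has probability about $1/e^2$.

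We show that accelerating the edges of one type is asymptotically optimal when the coefficients differ by a factor of at most $n^{1-\gamma}$. With a wider range of coefficients, a different mechanism makes the initial masses almost irrelevant.

\subsection{Our results and techniques}

We begin with the complete graph $K_n$, where the question is which type wins. Let $W(n,R)$ be the best probability with which a prescribed type can be made to win, using coefficients that differ by a factor of at most $R$. Theorems \ref{thm:barrier} and \ref{thm:complete} give the following picture as $n\to\infty$, for fixed $c,\gamma>0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Ratio $R$ & $W(n,R)$\\ \hline
constant & $n^{-1/R+o(1)}$\\
$c\ln n$ & $\exp\bigl(-2/(1-e^{-2c})\bigr)+o(1)$\\
$\ln n\ll R\le n^{1-\gamma}$ & $e^{-2}+o(1)$\\
$R\gg n\ln n$ & $1-o(1)$
\end{tabular}
\end{center}
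So $W(n,n^s)$ tends to $e^{-2}$ for every $0<s<1$, and to $1$ for every $s>1$. We do not determine $W$ in the window between $n^{1-o(1)}$ and $O(n\ln n)$.

The upper bounds have to hold for every assignment of coefficients, including those that set the rivals of the prescribed type against one another. We isolate a small set of types that are able to grow quickly. We then show that before these types can noticeably weaken the rest, either one of them is too large to be overtaken or the prescribed type is too small to recover.

To pass the barrier we construct a weighted tree, the \emph{booster}, whose root collects most of the mass of the tree with probability $1-\eta$. Its size is polylogarithmic in $1/\eta$. Neighbors of the root are drained by larger types, and the draining stops when those types are absorbed by still larger ones. This leaves the neighbors on a ladder of geometrically spaced scales, starting below the mass of the root. The root then absorbs them from the bottom up.

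Next we place a booster at every vertex of an independent set $J$ (Theorem \ref{thm:general} and Corollary \ref{cor:graphs}). Let the graph have minimum degree $d$. Suppose that $d\ge C|J|\ln^{24}n$, or that $d\ge Cs^2\ln^{24}n$ and no vertex has more than $s$ pairwise non-adjacent neighbors. Then coefficients of ratio $\exp(O(\ln^{26}n))$ make $J$ survive and all its neighbors vanish, with probability at least $1-1/n$. We have not optimized the exponents.

This shows how far the theorem of \cite{MPV} can be strengthened without information about the coefficients. The limiting independent set is almost surely maximal (Lemma \ref{lem:maximal}). On graphs where Corollary \ref{cor:graphs} applies to all independent sets, no maximal independent set can be ruled out, or even declared unlikely. A degree assumption of at least logarithmic order is necessary (Theorem \ref{thm:degree}).

\subsection{Related work}

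The closest work is \cite{MPV}, from which we take the model, the question and the potential $\sum_u x_u^2$. We know of no published bounds on how the coefficients change its regions of attraction. Kempe et al.\ \cite{KKOS} prove convergence of their global model by showing that the total mass of the $j$ smallest types never increases. We use this invariant in Theorem \ref{thm:degree}.

Panageas and Piliouras \cite{PP} weight equilibria by the volumes of their regions of attraction, and compute or bound such volumes for replicator dynamics in coordination games. Berenbrink, G\"otte, Hoefer and Koglin \cite{BGHK} study a voter model whose surviving opinions form an independent set, and bound its expected size.

Pavlogiannis, Tkadlec, Chatterjee and Nowak \cite{PTCN} show that edge weights turn graphs with self-loops and diameter at most $n^{1-\gamma}$ into strong amplifiers for the Moran process. The use of weights on widely separated scales is common to their construction and ours. Their weights amplify a fitness advantage that the mutant already has, whereas our prescribed type has no advantage. Choosing a winner by ordering pairwise contests is familiar from agenda control \cite{McK} and tournament fixing \cite{VW}. There the designer knows the preferences or the outcomes of the matches. Here the designer knows nothing about the realized masses.

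\medskip
\noindent\textbf{Organization:} Section \ref{sec:prelim} sets up the dynamics and some one-step estimates. Section \ref{sec:barrier} treats the complete graph for $R\le n^{1-\gamma}$. Section \ref{sec:rig} constructs the booster and applies it.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation:} We write $\ell=\ln n$ and $y(U)=\sum_{u\in U}y_u$. The set of vertices with a neighbor in $J$ is $N(J)$. A superscript $(t)$ indicates the step. When it is omitted, $y^+$ denotes the value one step later.

\subsection{Migration dynamics}

Let $G=(V,E)$ have $n$ vertices and coefficients $a_{uw}=a_{wu}\in(0,1]$ on its edges. The \emph{ratio} of the coefficients is $\max a_{uw}/\min a_{uw}$. The vector $x^{(0)}$ is uniform on the probability simplex, and
\[
x_u^+=x_u\Bigl(1+\sum_{w:\,uw\in E}a_{uw}x_w(x_u-x_w)\Bigr).
\]
If all $a_{uw}<1/2$, then every trajectory converges and the support of the limit is almost surely independent \cite[Theorems 3.3 and 3.7]{MPV}. All our constructions satisfy $a_{uw}\le1/3$. Our upper bounds allow any $a_{uw}\le 1$.

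\begin{lemma}[\textbf{Only maximal sets occur}]\label{lem:maximal}
If a trajectory with positive initial masses converges to a vector with support $P$, then $P\cup N(P)=V$.
\end{lemma}
\begin{proof}
Let $P'=N(P)\setminus P$ and $Z=V\setminus(P\cup P')$. For $w\in P'$ the factor $x_w^+/x_w$ converges to a number below one, so $\sum_t x^{(t)}(P')<\infty$. No edge joins $Z$ to $P$, hence $x^+(Z)\ge x(Z)(1-x(P'))$. If $Z$ were non-empty, its mass would therefore have a positive limit, contrary to the definition of $P$.
\end{proof}

\subsection{Definitions and basics}

\begin{definition}[\textbf{Best winning probability}]
A type $v$ \emph{wins} if $x_v^{(t)}\to1$. We let $W(n,R)$ be the supremum of $\Pr(v\text{ wins})$ over all coefficients on $K_n$ of ratio at most $R$.
\end{definition}

Let $\xi_u$ be independent exponential variables of mean one and let $S=\sum_u\xi_u$. Then $\xi/S$ is uniform on the simplex. Write $a_{uw}=\alpha b_{uw}$ for a convenient $\alpha>0$, and put $y=Sx$ and $h=\alpha/S^2$. The dynamics becomes
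\begin{equation}\label{eq:dyn}
y^{(0)}=\xi,\qquad y_u^+=y_u(1+hr_u),\qquad r_u=\sum_{w:\,uw\in E}b_{uw}y_w(y_u-y_w).
\end{equation}
The total mass is $S$, and $hb_{uw}\le S^{-2}$. We say that $t$ steps take \emph{time} $ht$. We also set
\[
A_u=\sum_{w:\,uw\in E}b_{uw},\qquad M=\max_u y_u,\qquad \Phi=\sum_u y_u^2 .
\]
Note that $\sum_{w\in V}y_w(y_u-y_w)=Sy_u-\Phi$ and that $y_w(y_u-y_w)\le y_u^2/4$.

\begin{lemma}[\textbf{One-step estimates}]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Masses stay positive and at most double in a step. Neither $M$ nor $\Phi$ ever decreases.
\item[(b)] The quantity $y_u^{-2}$ drops by at most $hA_u/2$ in a step.
\item[(c)] If $r_u\le Ay_u$ at all steps before $t$ and $q=\xi_uAht<1$, then $y_u^{(t)}\le\xi_u/(1-q)$.
\item[(d)] Let $c,\kappa,y>0$ with $c\kappa<1$, and let $\psi(y)=1-\kappa/y$. Then
\[
\psi\bigl(y(1+c(y-\kappa))\bigr)=\psi(y)\Bigl(1+\frac{c\kappa}{1+c(y-\kappa)}\Bigr)\le(1+c\kappa)\psi(y).
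\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|hr_u|<1$, and a largest type has $r_u\ge0$. The monotonicity of $\Phi$, due to \cite{MPV}, follows from
\[
\Phi^+-\Phi\ge2h\sum_uy_u^2r_u=2h\sum_{uw\in E}b_{uw}y_uy_w(y_u-y_w)^2 .
\]
For (b), use $r_u\le A_uy_u^2/4$ and $(1+z)^{-2}\ge1-2z$. For (c), the inequality $(1+z)^{-1}\ge1-z$ shows that $1/y_u$ drops by at most $hA$ per step. The identity in (d) is a direct computation. The inequality holds because $\psi(y)$ has the sign of $y-\kappa$.
\end{proof}

\section{The $1/e^2$ barrier on the complete graph}\label{sec:barrier}

In this section $G=K_n$, the prescribed type is $v$, and we normalize so that all $b_{uw}\ge1$. We prove the following.

\begin{theorem}[\textbf{The largest region of attraction}]\label{thm:barrier}
Fix $\gamma\in(0,1)$. As $n\to\infty$, uniformly for $1\le R\le n^{1-\gamma}$,
\[
W(n,R)=e^{-(1+o(1))\theta},\qquad\text{where}\quad\theta=\frac{2}{1-e^{-2R/\ln n}} .
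\]
This is attained by the coefficient $1/3$ on the edges at $v$ and $1/(3R)$ on all other edges.
\end{theorem}

Fix $0<\varepsilon<\gamma/20$ and let $n$ be large. In this section, implied constants and $o(1)$ terms may depend on $\varepsilon$ and $\gamma$, but not on the coefficients, the type or the step. Put $\omega=2/\theta$, so that $1-\omega=e^{-2R/\ell}$. Since $1-e^{-z}\ge z/(1+z)$, we have $2\le\theta\le\ell+2$.

\subsection{Accelerating one type}

We state the first lemma in a form that also serves in Section \ref{sec:rig}. Let $U\subseteq V\setminus\{v\}$ be a possibly empty set of bounded size, and call the types in $O=V\setminus(U\cup\{v\})$ \emph{outsiders}. The outsiders are \emph{typical} if
\[
\max_{w\in O}\xi_w\le(1+\varepsilon)\ell\qquad\text{and}\qquad\Bigl|\sum_{w\in O}\xi_w^j-j!\,n\Bigr|\le n^{2/3}\quad(1\le j\le4).
\]
By a union bound and Chebyshev's inequality, this has probability $1-o(1)$.

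\begin{lemma}[\textbf{Outrunning the outsiders}]\label{lem:race}
Let $1\le\beta\le n^{1-\gamma}$. Suppose that $b_{vw}=\beta$ for $w\in O$, that $b_{vu}\ge\beta$ for $u\in U$, and that all other edges meeting $O$ have $b=1$. Suppose that the outsiders are typical and $\xi_v+\xi(U)\le4\ell$. Put $T'=(1-2\varepsilon)/(n\ell)$ and $t'=\lceil T'/h\rceil$.
\begin{enumerate}
\item[(a)] At every step $t\le t'$, all outsiders have mass $O(\ell)$, and $\sum_{w\in O}y_w^2\le(2+o(1))n$.
\item[(b)] Type $v$ wins if at some step $t_0<t'$ we have
\[
y_v>y(U)\qquad\text{and}\qquad1-\frac{2(1+\varepsilon)}{y_v}\ge e^{-2\beta n(T'-ht_0)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $S=(1+o(1))n$. Every outsider $w$ satisfies
\begin{equation}\label{eq:outsider}
r_w=Sy_w-\Phi+(\beta-1)y_v(y_w-y_v).
\end{equation}
This is at most $Sy_w+\beta y_w^2/4=(1+o(1))ny_w$ while $y_w=O(\ell)$. For $t\le t'$ we have $nht\le(1-2\varepsilon+o(1))/\ell$. By induction on $t$, Lemma \ref{lem:basic}(c) applies with $q\le\min(1-\varepsilon,\xi_w/\ell)$ and gives $y_w\le\xi_w(1+\xi_w/(\varepsilon\ell))$. This proves (a).

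For (b), consider any step at which $y_v>y(U)$. Flows inside $U$ cancel, and every flow between $U$ and $v$ is directed to $v$. Hence
\begin{equation}\label{eq:lump}
y^+(U)\le y(U)\bigl(1+h(Sy(U)-\Phi)\bigr),\qquad r_v\ge\beta(Sy_v-\Phi).
\end{equation}
If also $Sy_v\ge\Phi$, it follows that $y(U)/y_v$ does not increase in this step.

Let $\kappa=2(1+\varepsilon)$ and $\psi=1-\kappa/y_v$. Consider a step $t\in[t_0,t')$ at which $\psi>0$, $y_v>y(U)$, and some outsider has mass at least $y_v$. By (a),
\[
\Phi\le(2+o(1))n+2y_v^2\le\kappa S<Sy_v .
\]
So $y_v>y(U)$ persists, and $y_v^+\ge y_v(1+c(y_v-\kappa))$ with $c=h\beta S\le1/S$. Since $cy_v=o(1)$, the identity in Lemma \ref{lem:basic}(d) gives $\psi^+\ge e^{2h\beta n}\psi$. If this went on until $t'$, we would obtain $\psi\ge1$, which is impossible.

Therefore at some step $y_v$ exceeds both $y(U)$ and the mass of every outsider. Then $Sy_v\ge\Phi$. By \eqref{eq:outsider} and \eqref{eq:lump}, the ratios $y(U)/y_v$ and $y_w/y_v$ for $w\in O$ never increase again. They stay below some $1-\eta<1$. Thus $r_v\ge\eta y_v(S-y_v)$ from then on, and $y_v\to S$.
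\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:barrier}]
Take $U=\emptyset$, $\beta=R$ and $t_0=0$. If $(1+10\varepsilon)\theta\le\xi_v\le4\ell$, then Bernoulli's inequality gives
\[
1-\frac{2(1+\varepsilon)}{\xi_v}\ge1-(1-2\varepsilon)\omega\ge(1-\omega)^{1-2\varepsilon}=e^{-2RnT'} .
\]
So $v$ wins if the outsiders are typical, an event independent of $\xi_v$. Hence $\Pr(v\text{ wins})\ge(1-o(1))e^{-(1+10\varepsilon)\theta}$, and $\varepsilon$ can be arbitrarily small.
\end{proof}

\subsection{No choice of coefficients does better}

Now let $b_{uw}\in[1,R]$ be arbitrary, so that $n-1\le A_u\le R(n-1)$. For $u\ne v$ put
\[
p_u(\lambda)=\exp\bigl(-\max(\varepsilon\ell,\lambda/A_u)\bigr).
\]
The sum $\sum_{u\ne v}p_u(\lambda)$ is continuous, non-increasing, and tends to zero as $\lambda\to\infty$. At $\lambda=(1-2\varepsilon)(n-1)\ell$ it is at least $(n-1)n^{2\varepsilon-1}>n^\varepsilon$. We may therefore fix $\lambda$ such that
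\begin{equation}\label{eq:lambda}
\sum_{u\ne v}p_u(\lambda)=n^\varepsilon,\qquad\lambda\ge(1-2\varepsilon)(n-1)\ell .
\end{equation}
Define a time horizon, a mass threshold and a random set of \emph{exceptional} types by
\[
T=\min\Bigl(\frac{1+\varepsilon}{\lambda},\frac{\ell^2}{A_v}\Bigr),\qquad M_*=\frac{\ell^3A_v}{n},\qquad X=\{v\}\cup\bigl\{u:A_uT\max(\xi_u,\varepsilon\ell)>1-\varepsilon\bigr\}.
\]

\begin{lemma}[\textbf{Typical initial masses}]\label{lem:typical}
With probability at least $1-n^{-2}$ all of the following hold:
\begin{enumerate}
\item[(a)] $\max_u\xi_u\le4\ell$ and $S=(1+o(1))n$;
\item[(b)] $\sum_{w\ne u}b_{uw}\xi_w^j=(j!+o(1))A_u$ for all $u$ and $1\le j\le4$;
\item[(c)] some $z\ne v$ has $\xi_z\ge\max(\varepsilon\ell,\lambda/A_z)$;
\item[(d)] $|X|\le n^{4\varepsilon}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound on the maximum fails with probability at most $n^{-3}$. Truncating the $\xi_w$ at $4\ell$ changes their first four moments by $o(1)$. We have $\sum_wb_{uw}^2\le RA_u$. So, by Hoeffding's inequality, a truncated sum in (b) deviates from its mean by $n^{-\gamma/4}A_u$ with probability at most $2\exp(-n^{\gamma/2}/(4\ell)^8)$. The sum $S$ is handled in the same way. By \eqref{eq:lambda}, (c) fails with probability at most $\exp(-n^\varepsilon)$.

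If $u\in X\setminus\{v\}$, then $\max(\xi_u,\varepsilon\ell)>(1-2\varepsilon)\lambda/A_u$. When the right side is below $\varepsilon\ell$, we have $p_u\ge n^{-2\varepsilon}$. Otherwise $\Pr(u\in X)\le p_u^{1-2\varepsilon}$. In both cases
\[
\Pr(u\in X)\le n^{2\varepsilon}(p_u+1/n).
\]
Thus $|X|-1$ is a sum of independent indicators with mean at most $2n^{3\varepsilon}$, and Chernoff's bound gives (d).
\end{proof}

For the rest of the section, assume these four properties. In particular $hA_u\le2/n$ for all $u$. Let $t_*$ be the first step at which $ht\ge T$ or $M\ge M_*$. We measure the damage that the exceptional types can do by
\[
d_s=hR\sum_{z\in X}\bigl(y_z^{(s)}\bigr)^2,\qquad D_t=\sum_{s<t}d_s .
\]

\begin{lemma}[\textbf{The bulk does not move}]\label{lem:bulk}
For every $t\le t_*$ we have $D_t\le n^{-\gamma/2}$, and at step $t$ every type $u$ satisfies
\begin{equation}\label{eq:rates}
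\begin{aligned}
r_u&\ge A_u\bigl((1-o(1))y_u-2-o(1)\bigr)-d_t/h,\\
r_u&\le A_u\bigl((1+o(1))y_u-2+o(1)\bigr)+R|X|y_u^2 .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
We prove by induction on $t$ that, in addition,
\begin{equation}\label{eq:bulk}
(1-\ell^{-1/2})\,\xi_w\le y_w^{(t)}\le\xi_w\Bigl(1+\frac{2\xi_w}{\varepsilon^2\ell}\Bigr)\qquad\text{for all }w\notin X.
\end{equation}

First we check that \eqref{eq:bulk} implies \eqref{eq:rates} at the same step. Removing $X$ from a sum in Lemma \ref{lem:typical}(b) changes it by at most $R|X|(4\ell)^4=o(n)$. So \eqref{eq:bulk} gives
\[
\sum_{w\notin X\cup\{u\}}b_{uw}y_w=(1+o(1))A_u,\qquad\sum_{w\notin X\cup\{u\}}b_{uw}y_w^2=(2+o(1))A_u .
\]
Each $z\in X$ contributes between $-Ry_z^2$ and $Ry_u^2$ to $r_u$. This yields \eqref{eq:rates}, with error terms that do not depend on $t$.

The case $t=0$ is clear. Let $1\le t\le t_*$ and assume \eqref{eq:bulk} at all steps $s<t$. For $z\in X$, the first line of \eqref{eq:rates} gives
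\[
y_z^{(s+1)}-y_z^{(s)}\ge hA_z\bigl(\tfrac23y_z^2-3y_z\bigr)-M_*d_s\ge hA_z\bigl(\tfrac12y_z^2-14\bigr)-M_*d_s .
\]
Summing over $s<t$ and using $y_z^{(t)}\le2M_*$, we obtain
\[
h\sum_{s<t}\bigl(y_z^{(s)}\bigr)^2\le\frac{2M_*(2+D_t)}{A_z}+28ht .
\]
For $z\in X\setminus\{v\}$ we have $A_z\ge1/(8\ell T)\ge A_v/(8\ell^3)$. Hence $M_*/A_z\le8\ell^6/n$ for all $z\in X$. Also $28ht\le1/n$ by \eqref{eq:lambda}. Summing over $X$ gives
\[
D_t\le n^{4\varepsilon-\gamma}\bigl(16\ell^6(2+D_t)+1\bigr),
\]
and therefore $D_t\le n^{-\gamma/2}$.

Now let $w\notin X$, so that $A_wht\max(\xi_w,\varepsilon\ell)\le1-\varepsilon+o(1)$. At steps $s<t$ we have $y_w=O(\ell)$, and so $r_w\le(1+o(1))A_wy_w$. Lemma \ref{lem:basic}(c) applies with $q\le\min(1-\varepsilon/2,\xi_w/(\varepsilon\ell))$ and gives the upper bound in \eqref{eq:bulk}. Finally, $hr_w\ge-3hA_w-d_s$, whence
\[
y_w^{(t)}/\xi_w\ge1-3A_wht-D_t\ge1-\ell^{-1/2}.\qedhere
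\]
\end{proof}

\begin{lemma}[\textbf{A large type appears}]\label{lem:leader}
If $T=(1+\varepsilon)/\lambda$, then $M^{(t_*)}\ge M_*$.
\end{lemma}
\begin{proof}
Take $z$ from Lemma \ref{lem:typical}(c). At a step $s<t_*$ with $y_z\ge\xi_z/2\ge\varepsilon\ell/2$, \eqref{eq:rates} gives $hr_z\ge(1-o(1))hA_zy_z-d_s$. Both $hA_zy_z\le2M_*/n$ and $d_s$ are $o(1)$. Hence
\[
\frac1{y_z^+}\le\frac1{y_z}-(1-o(1))hA_z+\frac{4d_s}{\xi_z}.
\]
Since $D_{t_*}=o(1)$, the condition $y_z\ge\xi_z/2$ persists, and
\[
0<\frac1{y_z^{(t_*)}}\le\frac{1+o(1)}{\xi_z}-(1-o(1))A_zht_* .
\]
As $A_z\xi_z\ge\lambda$, this forces $ht_*\le(1+o(1))/\lambda<T$. The claim follows from the definition of $t_*$.
\end{proof}

\begin{lemma}[\textbf{The prescribed type stays small}]\label{lem:small}
Suppose that $\xi_v\le(1-10\varepsilon)\theta$. Then $y_v^{(t_*)}\le\theta/\varepsilon$. If moreover $M^{(t_*)}<M_*$, then $y_v^{(t_*)}\le e^{-\ell^2}/\varepsilon$.
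\end{lemma}
\begin{proof}
Let $\kappa=2(1-\varepsilon)/(1+\varepsilon)$ and $\psi=1-\kappa/y_v$. Then
\begin{equation}\label{eq:psi0}
\psi^{(0)}\le1-(1+5\varepsilon)\omega\le(1-\omega)^{1+5\varepsilon}.
\end{equation}
Let $t\le t_*$ and suppose that $y_v\le\theta/\varepsilon$ at all earlier steps. At those steps, \eqref{eq:rates} gives $r_v\le(1+\varepsilon)A_v(y_v-\kappa)$. By Lemma \ref{lem:basic}(d),
\begin{equation}\label{eq:psit}
\psi^{(t)}\le\bigl(1+2(1-\varepsilon)hA_v\bigr)^t\psi^{(0)} .
\end{equation}
By \eqref{eq:lambda} we have $2A_vht\le(1+4\varepsilon)2R/\ell$, so the factor in \eqref{eq:psit} is at most $(1-\omega)^{-1-4\varepsilon}$. Thus $\psi^{(t)}\le(1-\omega)^\varepsilon\le1-\varepsilon\omega$, which gives $y_v^{(t)}\le\theta/\varepsilon$. The first claim follows by induction.

Suppose that $M^{(t_*)}<M_*$. Then $ht_*\ge T$, and Lemma \ref{lem:leader} gives $T=\ell^2/A_v<(1+\varepsilon)/\lambda$. By \eqref{eq:lambda} this implies $R\ge\ell^3/2$. So $\omega=1-o(1)$, and \eqref{eq:psi0} gives $\psi^{(0)}\le-4\varepsilon$. The factor in \eqref{eq:psit} at $t=t_*$ is at least $e^{A_vht_*}\ge e^{\ell^2}$. Hence $\psi^{(t_*)}\le-4\varepsilon e^{\ell^2}$, which proves the second claim.
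\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:barrier}]
Writing $b_{vw}=1+(b_{vw}-1)$ shows that $r_v\le Sy_v-\Phi+A_vy_v^2/4$. Suppose that at some step
\begin{equation}\label{eq:doom}
\Phi>Sy_v+A_vy_v^2/4 .
\end{equation}
Then $y_v$ decreases while $\Phi$ does not. So \eqref{eq:doom} holds forever, and $v$ does not win. We show that this happens whenever $\xi_v\le(1-10\varepsilon)\theta$.

If $M^{(t_*)}<M_*$, then \eqref{eq:doom} holds at $t_*$, by Lemma \ref{lem:small} and $\Phi\ge S^2/n$.

Otherwise $M\ge M_*$ from step $t_*$ on. While $\Phi\le SM_*/2$, a largest type has growth rate at least $SM-\Phi\ge SM/2$. Since $hSM\le1$, each such step lowers $1/M$ by at least $hS/3$. So within an additional time $3/(SM_*)\le4/(\ell^3A_v)$ we reach a step with
\[
\Phi>SM_*/2\ge\ell^3A_v/3 .
\]
Meanwhile $y_v^{-2}$ starts at $\Omega(\ell^{-2})$, by Lemma \ref{lem:small}, and drops by at most $2\ell^{-3}$, by Lemma \ref{lem:basic}(b). Thus $y_v=O(\ell)$. The right side of \eqref{eq:doom} is $O(\ell^2A_v)$, and \eqref{eq:doom} holds.

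We conclude that $W(n,R)\le e^{-(1-10\varepsilon)\theta}+n^{-2}$. Since $2\le\theta\le\ell+2$ and $\varepsilon$ can be arbitrarily small, the theorem follows.
\end{proof}

\section{Rigging the limit}\label{sec:rig}

In this section we build the booster and use it to control the limit, first on the complete graph and then on other graphs.

\subsection{The booster}

The booster will sit inside a larger graph, so we allow arbitrary small perturbations $e_u^{(t)}$ of the growth rates.

\begin{lemma}[\textbf{Booster}]\label{lem:booster}
Let $k$ be a sufficiently large integer, and put $\rho=\exp(-k^{26})$, $B=k^{26}$ and $H=k^{24}/10$. There are a tree $\mathcal T_k$ with root $v$ and $m\le2k^{24}$ vertices, coefficients $b_{uw}\in[\rho,1]$ on its edges, a time $1\le\tau\le\rho^{-1/2}$, and a set of \emph{good} vectors $\xi$ of probability at least $1-e^{-k}$, with the following property.

Let $\xi$ be good, $0<h\le\rho$ and $\bar t=\lceil\tau/h\rceil$. Let $y^{(0)}=\xi$ and $y_u^+=y_u(1+h(r_u+e_u))$, where $r_u$ is the sum in \eqref{eq:dyn} over the edges of the tree.
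\begin{enumerate}
\item[(a)] If $t\le\bar t$ and all $|e_u|\le\rho$ before step $t$, then the total mass at step $t$ is at most $B$.
\item[(b)] If all $|e_u|\le\rho$ before step $\bar t$, then at that step $y_v\ge4H$ and the other vertices have total mass at most $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Asymptotic notation in this proof refers to $k\to\infty$.

\medskip\noindent\textbf{The tree.}
The children of the root are $L=3k^3$ \emph{rungs} $w_1,\dots,w_L$ and $k^{24}$ \emph{reserve} leaves. Each rung has $k^6$ children, called \emph{drainers}. The children of each drainer are $k^6$ leaves and $k^6$ \emph{stoppers}. The children of each stopper are $k^8$ leaves. Apart from the root and the reserve there are at most $4k^{23}$ vertices.

A drainer or stopper together with its leaves is a \emph{star}. Order the leaves of each star. Let $\xi_0$ be the initial mass of its center, let $\xi_1,\dots,\xi_s$ be those of its leaves, and put $S_i=\xi_0+\dots+\xi_i$. The center is \emph{successful} if $\xi_i<S_{i-1}$ for all $1\le i\le s$. The ratios $S_{i-1}/S_i$ are independent with laws $\mathrm{Beta}(i,1)$. So success has probability $\prod_{i=1}^s(1-2^{-i})>1/4$, independently for different stars. Call this probability $q$ for drainers and $q'$ for stoppers, and note that $q'\le q$.

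\medskip\noindent\textbf{The coefficients.}
We divide the edges into rounds $1,\dots,\nu$, where $\nu\le m$, in three phases:
\begin{enumerate}
\item Every star edge has a round of its own, respecting the order of the leaves.
\item A single round contains all rung--drainer and drainer--stopper edges.
\item The edges $vw_1,\dots,vw_L$, in this order, and then the reserve edges have one round each.
\end{enumerate}
Let
\[
\Lambda=e^{20k},\qquad E_i=\frac{L+1-i}{k^2}\in[k^{-2},3k],\qquad c_i=\frac{2q'}{q}k^4E_i\in[1,k^6].
\]
An edge of round $j$ gets coefficient $\Lambda^{-3j}$, multiplied by $c_i$ if it joins $w_i$ to a drainer. Put $\tau=\Lambda^{3\nu+1}=\exp(O(k^{25}))$. Then $\tau\le\rho^{-1/2}$ and all coefficients lie in $[\rho,1]$.

All edges are present at all times. For the analysis only, we say that round $j$ ends at step $\lceil\Lambda^{3j+1}/h\rceil$. Writing $b=\Lambda^{-3j}$, this round takes time between $\Lambda/(2b)$ and $2\Lambda/b$.

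\medskip\noindent\textbf{Good vectors.}
We call $\xi$ good if the following hold.
\begin{itemize}
\item Every $\xi_u$ lies in $[e^{-2k},2k]$.
\item In every star, $|\xi_i-S_{i-1}|\ge e^{-2k}$ for all $i$, and $S_s=(1\pm k^{-2})s$.
\item Every rung has $(1\pm k^{-2})qk^6$ successful drainers, and every drainer has $(1\pm k^{-2})q'k^6$ successful stoppers.
\item Any $k^2$ consecutive rungs have total mass at least $k^2/2$. The reserve has mass at least $k^{24}/2$. The vertices other than the root and the reserve have total mass at most $8k^{23}$.
\end{itemize}
The exponential density is at most one, so the conditions on single masses and on the gaps $|\xi_i-S_{i-1}|$ fail with probability $O(me^{-2k})$. By Chernoff's bound, the others fail with probability $O(m)e^{-\Omega(k^2)}$. The total is below $e^{-k}$.

The initial mass is at most $4k^{25}$, and the tree edges conserve mass. Up to step $\bar t$ the perturbations change the total by a factor $1+O(\rho\tau)$. Masses stay positive because $|h(r_u+e_u)|\le2\rho B^2<1$. This proves (a).

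\medskip\noindent\textbf{Separating the rounds.}
At the end of a round we will declare certain vertices of mass at most $\rho$ to be \emph{spent}. A vertex of mass at most $2\rho$ has $r_u+e_u\le m\rho^2+\rho\le2\rho$. Since $\rho\tau=o(1)$, spent vertices stay below $2\rho$ up to step $\bar t$. We maintain the invariant that every edge of a finished round has a spent endpoint. An edge of the current round is \emph{live} if it has no spent endpoint.

Consider round $j$, with $b=\Lambda^{-3j}$, and an unspent vertex $u$. Let $\hat r_u$ be the part of $r_u$ that comes from live edges. The edges to spent vertices, the edges of later rounds and the perturbation give
\[
|r_u+e_u-\hat r_u|\le2m\rho B+k^6\Lambda^{-3}bB^2+\rho\le b/\Lambda^2 .
\]
Replacing $\ln(1+h(r_u+e_u))$ by $h(r_u+e_u)$ costs $O(h\tau B^4)=o(1/\Lambda)$ over all steps. So on every initial segment of the round,
\begin{equation}\label{eq:log}
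\text{the change in }\ln y_u\text{ is }\ h\sum_t\hat r_u^{(t)}+O(1/\Lambda).
\end{equation}
In particular, a vertex on no live edge changes by a factor $1+O(1/\Lambda)$. The total absolute change in the masses of unspent vertices that is not due to live edges is $O(B/\Lambda)$ per round.

\medskip\noindent\textbf{A round with one live edge.}
Suppose that the only live edge is $uw$, and that the round starts with $y_u-y_w\ge g:=e^{-3k}$. While the gap is at least $g/2$, we have $\hat r_u\ge0$ and $\hat r_w\le-bg^2/4$. By \eqref{eq:log}, the gap therefore stays above $g-O(B/\Lambda)>g/2$. The mass of $w$ ends below $2B\exp(-\Lambda g^2/8)\le\rho$, and we declare $w$ spent.

Up to an error $O(B/\Lambda)$, vertex $u$ ends with the sum of the two masses. We say that it \emph{absorbs} $w$. All these additive errors, over all rounds, total at most $e^{-10k}$.

\medskip\noindent\textbf{Phase 1.}
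The gaps in the stars exceed $g$ even after these errors. So every successful center absorbs its $s$ leaves and ends the phase with mass $(1\pm2k^{-2})s$. Every other center is absorbed by one of its leaves, after which its remaining edges are not live.

\medskip\noindent\textbf{Phase 2.}
The live edges join successful drainers to their rungs and to their successful stoppers. We claim that throughout this round successful stoppers have mass $(1\pm3k^{-2})k^8$, successful drainers have mass at most $2k^6$, and rungs have mass at most $4k$.

Put $\Gamma=q'k^{22}$. As long as the claim holds, the stoppers contribute $-b\Gamma(1+O(k^{-2}))$ to the growth rate of a successful drainer $z$, and its rung contributes $O(bk^{13})$. Hence
\begin{equation}\label{eq:drainer}
y_z^+=y_z\bigl(1-hb\Gamma(1+O(k^{-2}))\bigr).
\end{equation}
So drainers decrease, and telescoping gives $hb\sum_ty_z^{(t)}=O(k^6/\Gamma)=O(k^{-16})$. By \eqref{eq:log}, the logarithm of a stopper's mass changes by $O(k^8\cdot k^{-16})$. For a rung we have
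\[
\hat r_{w_i}=c_ib\sum_z\bigl(y_zy_{w_i}-y_z^2\bigr),
\]
where $z$ runs over its successful drainers. The positive terms contribute $O(k^6\cdot k^6\cdot k\cdot k^{-16})=O(k^{-3})$ to \eqref{eq:log}. These bounds prove the claim by induction on the step.

By \eqref{eq:drainer}, the successful drainers end below $2k^6e^{-\Gamma\Lambda/4}\le\rho$, and we declare them spent. Squaring \eqref{eq:drainer} and telescoping over the whole round gives
\[
hb\sum_t\bigl(y_z^{(t)}\bigr)^2=(1+O(k^{-2}))\frac{k^{12}}{2\Gamma}.
\]
Therefore $\ln y_{w_i}$ changes by
\[
-(1+O(k^{-2}))\,c_i\cdot qk^6\cdot\frac{k^{12}}{2\Gamma}+O(k^{-3})=-E_i+O(1/k).
\]

\medskip\noindent\textbf{Phase 3.}
When its round begins, $w_i$ has mass within a factor two of $\xi_{w_i}e^{-E_i}$, and so at most $4ke^{-E_i}$. If the root has absorbed all earlier rungs, then
\[
y_v\ge\xi_v-e^{-10k}+\frac12\sum_{j<i}\xi_{w_j}e^{-E_j}.
\]
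If $E_i\ge5k/2$, then $\xi_v\ge e^{-2k}$ already gives $y_v-y_{w_i}\ge g$. Otherwise $i>k^2$, and the preceding $k^2$ rungs contribute at least $k^2e^{-E_i}/(4e)>4ke^{-E_i}$. So again $y_v-y_{w_i}\ge g$. By induction the root absorbs every rung.

The last $k^2$ rungs have $E_i\le1$, so the root now has mass at least $k^2/(4e)>5k$. Each reserve leaf has mass at most $4k$, and the root absorbs them all. It ends with at least its own initial mass plus that of the reserve, minus $e^{-10k}$. This is more than $4H$. The total mass has changed by $o(1)$, so the other vertices hold at most $8k^{23}+1\le H$. This proves (b).
\end{proof}

\subsection{Passing the barrier on the complete graph}

A booster of constant size suffices here, provided that it finishes before the outsiders start to grow.

\begin{theorem}[\textbf{Any type can be made to win}]\label{thm:complete}
For every $\eta>0$ there is $C_\eta$ such that $W(n,C_\eta n\ln n)\ge1-\eta$ for all large $n$. Consequently $W(n,R)\to1$ whenever $R/(n\ln n)\to\infty$.
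\end{theorem}
\begin{proof}
Fix a large $k$ with $e^{-k}<\eta/2$. Place $\mathcal T_k$ in $K_n$ with root $v$, and let $U$ be its set of non-root vertices. Multiply the coefficients of the tree by $\sigma=n\ell/\rho^2$. Give the other edges at $v$ the coefficient $\ell$, and all remaining edges the coefficient $1$. Take $\alpha=1/(3\sigma)$. The ratio is at most $\sigma$.

With probability at least $1-e^{-k}-o(1)$, the initial masses of the tree are good and the outsiders are typical. Assume this. Lemma \ref{lem:race} applies with $\beta=\ell$, $\gamma=1/2$ and $\varepsilon=1/50$.

The tree follows the dynamics of Lemma \ref{lem:booster} with step size $\sigma h=1/(3S^2)\le\rho$ and with
\[
|e_u|\le\frac\ell\sigma(Sy_u+\Phi).
\]
The corresponding step $\bar t$ satisfies $h\bar t\le2\tau/\sigma\le1/(4n\ell)$, so $\bar t<t'$. Before step $\bar t$, while the tree has mass at most $B$, Lemma \ref{lem:race}(a) gives $\Phi\le3n$. Hence $|e_u|\le\rho^2(2B+3)\le\rho$. By Lemma \ref{lem:booster}(a) and induction, both bounds persist until $\bar t$.

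At step $\bar t$ we therefore have $y_v\ge4H$ and $y(U)\le H$. Also $2\beta n(T'-h\bar t)\ge1$ and $1-2(1+\varepsilon)/y_v\ge e^{-1}$. By Lemma \ref{lem:race}(b), type $v$ wins.
\end{proof}

\subsection{Prescribing an independent set}

\begin{theorem}[\textbf{Disjoint boosters fix the outcome}]\label{thm:general}
Let $n$ be large and $k=\lceil3\ln n\rceil$. Let $J$ be a non-empty independent set in an $n$-vertex graph $G$. Suppose that $G$ contains vertex-disjoint copies of $\mathcal T_k$, not necessarily induced, one rooted at each vertex of $J$.

Then there are coefficients in $(0,1/3]$, of ratio $\exp(O(\ln^{26}n))$, for which the following holds with probability at least $1-1/n$. Every type in $J$ converges to a positive mass, and every type in $N(J)$ converges to zero. In particular, if $J$ is maximal, the limit has support exactly $J$.
\end{theorem}
\begin{proof}
Give the tree edges the coefficients of Lemma \ref{lem:booster}. Put $b=\rho^2$ on all other edges meeting $J$, and $b=\rho^7$ on the remaining edges. Take $\alpha=\rho$.

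With probability at least $1-2ne^{-k}\ge1-1/n$, the initial masses are good on every tree and all $\xi_u\le2k$. Assume this. Then $1\le S\le e^k$, so $h\le\rho$. The non-tree edges contribute at most $\rho^2S^2\le\rho$ in absolute value to any growth rate. Thus Lemma \ref{lem:booster} applies to every tree.

Partition $V\setminus J$ into \emph{blocks}: each tree without its root is a block, and so is each vertex outside the trees. At step $\bar t$ every root has mass at least $4H$. Every block has mass at most $H$, since a vertex outside the trees has at most doubled.

Consider the next $\lceil\rho^{-6}/h\rceil$ steps. During them, the edges of coefficient $\rho^7$ carry a total mass of at most $2\rho S^3\le1$. Every other edge lies inside a block or joins a block to $J$. By induction, all blocks stay below $2H$, and every flow on an edge meeting $J$ is directed into $J$.

In each of these steps $J$ gains at least $h\rho^2y(N(J))$, and it cannot gain more than $S$ in total. So at one of them $y(N(J))\le S\rho^4\le\rho^3$.

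As long as every $w\in N(J)$ has mass at most $\rho^3$, the roots do not decrease and
\[
r_w\le-\rho^2+n\rho^6\le-\rho^2/2\qquad\text{for all }w\in N(J).
\]
So this condition persists forever. The masses in $N(J)$ tend to zero, and those in $J$ increase to positive limits.
\end{proof}

\begin{corollary}[\textbf{Graphs that can be rigged}]\label{cor:graphs}
There is a constant $C$ such that the following holds for large $n$. Let $G$ have $n$ vertices and minimum degree $d$, and let $J$ be a non-empty independent set. The conclusion of Theorem \ref{thm:general} holds if either
\begin{enumerate}
\item[(a)] $d\ge C|J|\ln^{24}n$, or
\item[(b)] no vertex has more than $s$ pairwise non-adjacent neighbors, and $d\ge Cs^2\ln^{24}n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose $C$ so that $\mathcal T_k$ has $m\le C\ln^{24}n$ vertices. In case (a), reserve $J$ and grow the trees greedily. Fewer than $m|J|\le d$ vertices are in use before each addition, so an unused neighbor is always available.

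In case (b), every vertex has at most $s$ neighbors in $J$. Hence $|N(J')|\ge d|J'|/s\ge sm|J'|$ for all $J'\subseteq J$. By Hall's theorem, the vertices $v\in J$ have pairwise disjoint sets $P_v$ of $sm$ neighbors each.

The graph induced on $P_v$ has independence number at most $s$, and so chromatic number at least $m$. It therefore has a subgraph of minimum degree at least $m-1$, which contains a copy of $\mathcal T_k$. Replace the root of that copy by $v$.
\end{proof}

Condition (b) covers claw-free graphs of minimum degree at least $4C\ln^{24}n$, such as line graphs and powers of paths with that degree. Condition (a) covers, with high probability, all non-empty independent sets of the random graph $G(n,p)$ for $p\ge n^{-1/2}\ln^{13}n$. Indeed, with high probability that graph has minimum degree at least $np/2$ and independence number $O(p^{-1}\ln n)$.

\subsection{Logarithmic degree is necessary}

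The degree assumption in Corollary \ref{cor:graphs}(b) cannot be lowered below logarithmic order, even for $s=1$ and even with nonlinear influence functions.

\begin{theorem}[\textbf{Small cliques cannot be rigged}]\label{thm:degree}
Let $G$ be a disjoint union of cliques $K_{d+1}$ on $n$ vertices in total, with $d\ge1$. Let the $F_{uw}:[-1,1]\to[-1,1]$ be arbitrary odd increasing functions. Every maximal independent set is the support of the limit with probability at most $(1-3^{-d})^{n/(d+1)}$. For $d\le\frac12\ln n$ and large $n$, this is at most $\exp(-n^{0.4})$.
\end{theorem}
\begin{proof}
Consider one clique, of total mass $\mu$, and its prescribed vertex $v$. Let $Y_j$ be the sum of the $j$ smallest masses in the clique. As in \cite{KKOS}, $Y_j$ never increases, because no mass flows into the set of the $j$ smallest types. Also, $x_v$ at most doubles in a step.

Put $c_j=3^{j-1}x_v^{(0)}$, and suppose that $\mu>c_{d+1}$ and $x_v\to\mu$. For $1\le j\le d$, let $t_j$ be the first step with $x_v>c_j$. We always have $Y_1\le c_1$. If $Y_j\le c_j$ at step $t_j$, then $v$ is not among the $j$ smallest types, and so
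\[
Y_{j+1}\le Y_j+x_v\le3c_j=c_{j+1}
\]
at that step. The bound $Y_{j+1}\le c_{j+1}$ then holds at all later steps. By induction $\mu=Y_{d+1}\le c_{d+1}$, a contradiction.

So $v$ does not absorb its clique when $x_v^{(0)}/\mu<3^{-d}$. This event has probability $1-(1-3^{-d})^d\ge3^{-d}$. It depends only on the variables $\xi_u$ of that clique, so these events are independent for different cliques.
\end{proof}

\section{Conclusion}

For linear influence functions, the coefficients can decide the outcome almost entirely, but on the complete graph they need a wide range to do so. With ratio at most $n^{1-\gamma}$, no type attracts more than a $1/e^2+o(1)$ fraction of the simplex. With ratio $R\gg n\ln n$, any type can be made to attract almost all of it. Several questions remain open.

\begin{itemize}
\item \textbf{The transition window:} Where, between $n^{1-o(1)}$ and order $n\ln n$, does $W(n,R)$ leave the value $1/e^2$?
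\item \textbf{Other graphs:} Can every maximal independent set be prescribed in every regular graph of sufficiently large polylogarithmic degree? Does a polynomial ratio suffice in Corollary \ref{cor:graphs}?
\item \textbf{Cubic influence:} Mai et al.\ also ask about $F_{uw}(z)=a_{uw}z^3$. Of our results, only Theorem \ref{thm:degree} covers that case.
\end{itemize}

\end{document}
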